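# Residual bounds and the sharp inner tolerance for flexible GMRES with the inexact shift-splitting preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigenvalue bounds for shift-splitting preconditioned singular saddle-point matrices were obtained by Shi, Shen and Yao (J. Inequal. Appl., 2016). They concern the exact preconditioner, whereas large problems require an inner iteration and flexible GMRES (FGMRES). We determine how accurate the inner iteration must be. The system is consistent, its leading block $A$ is symmetric positive definite, and its constraint block may be rank deficient. FGMRES is run in exact arithmetic, in the norm weighted by the two shifts $\alpha,\beta$.

If the relative inner residuals satisfy $\sum_j\varepsilon_j^2\le\vartheta^2<1$, then the residual is $O(k^{-2})$ times the sum of the initial error and the initial residual. It is also halved every $O(\lambda_*^{-1/2})$ steps, where $\lambda_*$ is the known lower eigenvalue bound. The constants depend only on $\vartheta$ and $\alpha/\lambda_{\min}(A)$. The threshold is exact: positive tolerances exclude breakdown on all such problems if and only if $\sum_j\varepsilon_j^2\le1$. The method also bounds FGMRES for every nonsingular or range-Hermitian preconditioned matrix, and in the Hermitian semidefinite case it recovers the Chebyshev exponent asymptotically.

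**MSC:** 65F10; 65F08

**Keywords:** singular saddle-point problem; shift-splitting preconditioner; flexible GMRES; inner-outer iteration; perturbation determinant

## 1 Introduction

We are concerned with the consistent saddle-point system

$$
\mathcal A u\equiv\begin{bmatrix}A&B^T\\-B&0\end{bmatrix}u=b,\qquad b\in\operatorname{range}(\mathcal A). \tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is symmetric positive definite with extreme eigenvalues $\eta_1\ge\eta_n>0$. The matrix $B\in\mathbb R^{m\times n}$ is nonzero, and $\sigma$ is its smallest nonzero singular value. No rank condition is imposed, so $\mathcal A$ may be singular. Applications in incompressible flow and constrained optimization are surveyed in [1].

The shift-splitting preconditioner [2–4] for (1.1) is

$$
\mathcal P_{SS}=\Omega+\mathcal A,\qquad \Omega=\operatorname{diag}(\alpha I_n,\beta I_m),\qquad \alpha,\beta>0. \tag{1.2}
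$$

Shi, Shen and Yao [5] located the nonzero eigenvalues of $\mathcal P_{SS}^{-1}\mathcal A$; see also [6]. They lie in the disk $|\lambda-\frac12|<\frac12$, the nonreal ones satisfy $|\lambda-1|^2\le\alpha/(\alpha+\eta_n)$, and their real parts are at least

$$
\lambda_*=\min\Big\{\frac{\eta_n}{\alpha+\eta_n},\ \frac{\sigma^2}{\alpha\beta+\beta\eta_1+\sigma^2}\Big\}. \tag{1.3}
$$

The second disk does not involve $B$. Hence, as $\sigma\to0$, eigenvalues can approach the origin only along the real axis. This suggests an iteration count of order $\lambda_*^{-1/2}$, as for conjugate gradients.

Applying $\mathcal P_{SS}^{-1}$, however, requires a solve with $\alpha I_n+A+\beta^{-1}B^TB$. For large problems this is done iteratively, and the outer method is FGMRES [7]. Given the $j$th Arnoldi vector $v_j$, the inner solver returns some $z_j$ with

$$
\|\mathcal P_{SS}z_j-v_j\|_{\Omega^{-1}}\le\varepsilon_j\|v_j\|_{\Omega^{-1}}, \tag{1.4}
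$$

where $\|v\|_{\Omega^{-1}}=\|\Omega^{-1/2}v\|_2$. The eigenvalue bounds then no longer apply. Even a fixed relative error of small spectral norm can spread the real eigenvalues over a sector. The efficiency of the preconditioner thus depends on which tolerances $\varepsilon_j$ preserve the fast convergence.

Inexact and flexible Krylov methods have been studied from several directions. The relaxation theory in [8–10] gives tolerances proportional to the target accuracy and to a smallest singular value. The bounds in [11] require a perturbation small enough that a pseudospectrum excludes the origin. Variable preconditioning of conjugate gradients is analyzed in [12, 13], and by [14] it can reduce the rate to that of steepest descent. Güttel and Nyman [15, 16] recently proved sharp residual bounds for FGMRES, including one of Elman type. Morikuni [17] studied splitting-preconditioned GMRES and FGMRES for singular systems, with experiments on inexact shift-splitting. For the related proximal point method, Rockafellar's criteria [18] ask for summable tolerances, while specially designed accelerated schemes for convex minimization accept a constant one [19]. We know of no earlier result that gives FGMRES the square-root rate with tolerances independent of the conditioning.

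In this paper we prove such a result and show that its hypothesis is sharp. Throughout, arithmetic is exact and FGMRES uses the $\Omega^{-1}$ inner product, which for $\alpha=\beta$ gives the standard method. Put

$$
\gamma=\min\{1,\eta_n/\alpha\}. \tag{1.5}
$$

Let $\delta_0$ be the distance, in the $\Omega$-norm, from the initial guess to the solution set. If $\sum_{j\le k}\varepsilon_j^2\le\frac14$, for instance if $\varepsilon_j=1/(3j)$, then every inner solver obeying (1.4) gives

$$
\|r_k\|_{\Omega^{-1}}\le\frac{1250\,(\delta_0+\|r_0\|_{\Omega^{-1}})}{\gamma k^2},
\qquad
\|r_k\|_{\Omega^{-1}}\le2^{-\lfloor k/d\rfloor}\|r_0\|_{\Omega^{-1}},
\quad d=\Big\lceil\frac{61}{\sqrt{\gamma\lambda_*}}\Big\rceil. \tag{1.6}
$$

With other constants, $\frac14$ can be replaced by any number below $1$. If the sum for positive tolerances reaches $1$, FGMRES can break down. For $\alpha\le\eta_n$, which is the range tested in [5], it follows that the critical constant tolerance has order $\lambda_*^{1/4}$, up to the square root of the logarithm of the required residual reduction.

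The proofs use three known ideas. The first is to regard an inexact process as an exact one for a nearby matrix [8, 10, 13]. The second is that compact perturbations do not change asymptotic convergence rates [20, 21]; value distribution theory was applied to Krylov bounds in [22]. The third is to combine a regularized determinant with Jensen's formula, as in eigenvalue estimates for non-self-adjoint operators [23]. Our contribution is to apply Jensen's formula to the product of that determinant with a function whose value at the origin is the residual norm. The effect of the inner errors is then a mean square of the resolvent, and we bound this mean independently of the conditioning.

Section 2 contains the residual bounds. Section 3 gives two exactly solvable examples and proves sharpness. Conclusions are drawn in Section 4.

## 2 Residual bounds for FGMRES with an inexact preconditioner

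We begin with notation. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean (or spectral) norm and the Frobenius norm. The adjugate and the Moore–Penrose inverse of $X$ are $\operatorname{adj}X$ and $X^\dagger$. A matrix is *accretive* if its Hermitian part is positive semidefinite, and *range-Hermitian* if $\operatorname{null}(X)=\operatorname{null}(X^*)$. Nonsingular matrices are range-Hermitian. So are accretive ones, because $Xv=0$ implies $v^*(X+X^*)v=0$ and hence $(X+X^*)v=0$. For a function on the unit circle we write

$$
\operatorname{av}[g]=\frac1{2\pi}\int_0^{2\pi}g(\mathrm e^{\mathrm it})\,dt .
$$

Consider first any consistent system with coefficient matrix $C$ and nonsingular preconditioner $P$, and put $T=CP^{-1}$. FGMRES starts from $v_1=r_0/\|r_0\|$. At step $j$ it receives a vector $z_j$, whose inner residual is

$$
f_j=Pz_j-v_j .
$$

It orthogonalizes $Cz_j=T(v_j+f_j)$ against $v_1,\dots,v_j$ and normalizes the remainder to obtain $v_{j+1}$. The iterate $u_j$ minimizes the norm of the residual $r_j$ over $u_0+\operatorname{span}\{z_1,\dots,z_j\}$.

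The process ends at the first step $\ell$ at which the remainder vanishes. It *breaks down* if $r_\ell\ne0$. For $k>\ell$ we set $r_k=r_\ell$ and $f_k=0$. Our only hypothesis on the inner solver, which may be nonlinear, is

$$
\sum_{j=1}^k\|f_j\|^2\le\vartheta^2,\qquad 0\le\vartheta<1. \tag{2.1}
$$

For a matrix $F$ and a vector $r$, define

$$
\rho_k(F,r)=\min\big\{\|p(T(I+F))\,r\|:\ \deg p\le k,\ p(0)=1\big\}.
$$

The first two lemmas are known in substance; see [10, 13] and Carleman's inequality in [24, Chapter XI]. We include their short proofs.

**Lemma 2.1** *If (2.1) holds, then $\|r_k\|=\rho_k(F,r_0)$ for some $F$ with $\|F\|_F\le\vartheta$.*

*Proof* Let $k'=\min\{k,\ell\}$, $F=\sum_{j\le k'}f_jv_j^*$ and $\tilde T=T(I+F)$. The $v_j$ are orthonormal, so $\|F\|_F\le\vartheta$ and $\tilde Tv_j=Cz_j$ for $j\le k'$. Thus $v_1,\dots,v_{k'}$ are the Arnoldi vectors of $\tilde T$ and $r_0$, and $\|r_{k'}\|=\rho_{k'}(F,r_0)$. If $k>\ell$, their span is invariant under $\tilde T$, so $\rho_k(F,r_0)=\rho_\ell(F,r_0)$. □

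**Lemma 2.2** *For a square matrix $X$ put*

$$
\Delta(X)=\mathrm e^{-\operatorname{tr}X}\det(I+X),\qquad \Gamma(X)=\mathrm e^{-\operatorname{tr}X}\operatorname{adj}(I+X).
$$

*Then*

$$
|\Delta(X)|\le \mathrm e^{\|X\|_F^2/2},\qquad \|\Gamma(X)\|\le \mathrm e^{(1+\|X\|_F^2)/2}.
$$

*If $\|X\|_F\le\vartheta<1$, then $|\Delta(X)|\ge(1-\vartheta)\mathrm e^{\vartheta}$.*

*Proof* The singular values $t_i$ of $I+X$ satisfy $\sum_i(t_i^2-1)=2\operatorname{Re}\operatorname{tr}X+\|X\|_F^2$. Their product is $|\det(I+X)|$, and their product without the smallest one is $\|\operatorname{adj}(I+X)\|$. Both upper bounds follow from $t\le \mathrm e^{(t^2-1)/2}$ and $t^2-1\ge-1$.

If $\|X\|_F\le\vartheta$, Schur's inequality gives $|\operatorname{tr}X^j|\le\vartheta^j$ for $j\ge2$. Hence

$$
\log|\Delta(X)|=\operatorname{Re}\sum_{j\ge2}\frac{(-1)^{j-1}}{j}\operatorname{tr}X^j\ge-\sum_{j\ge2}\frac{\vartheta^j}{j}=\log(1-\vartheta)+\vartheta .\qquad\square
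$$

Now let $T$ be range-Hermitian, and let $\Sigma$ be the set of its nonzero eigenvalues. Then $T$ is unitarily similar to the direct sum of a nonsingular matrix and a zero matrix. Therefore

$$
M(\lambda)=T(T-\lambda I)^{-1}
$$

is holomorphic on the Riemann sphere outside $\Sigma$. Moreover, $M(\infty)=0$, and $M(0)$ is the orthogonal projector onto $\operatorname{range}(T)$.

For $0<q<1$ we call $\varphi$ a *$q$-map* if it is meromorphic near the closed unit disk, takes no value in $\Sigma$ on that disk, and has a pole at $q$. The next lemma is the basis of all our bounds.

**Lemma 2.3** *Let $T$ be range-Hermitian and let $\rho=\rho_k(F,r)>0$. Let $h$ be the unit vector in the direction of the minimal residual, and put*

$$
\Psi(\lambda)=h^*\,\Gamma(M(\lambda)F)\,M(\lambda)(I+F)r. \tag{2.2}
$$

*Then*

$$
\Psi(\lambda)=\rho\,\Delta(M(\lambda)F)+h^*\,\Gamma(M(\lambda)F)\,(M(\lambda)-I)r, \tag{2.3}
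$$

*and every $q$-map $\varphi$ satisfies*

$$
|\Psi(\varphi(0))|\le q^{k+1}\exp\operatorname{av}\big[\log|\Psi\circ\varphi|\big]. \tag{2.4}
$$

*Proof* Put $\tilde T=T(I+F)$. Minimality gives $h^*\tilde T^jr=0$ for $1\le j\le k$, and therefore $h^*r=\rho$. Formula (2.3) now follows from

$$
M(I+F)=(I+MF)+(M-I),\qquad \Gamma(X)(I+X)=\Delta(X)I .
$$

For large $|\lambda|$ we have $\tilde T-\lambda I=(T-\lambda I)(I+MF)$, so

$$
\Psi(\lambda)=\Delta(MF)\,h^*(\tilde T-\lambda I)^{-1}\tilde Tr
=-\Delta(MF)\sum_{j\ge k+1}\lambda^{-j}\,h^*\tilde T^jr .
$$

Thus $\Psi$ vanishes to order at least $k+1$ at infinity. By (2.2), it is holomorphic outside $\Sigma$, wherever the eigenvalues of $\tilde T$ lie. Hence $\Psi\circ\varphi$ is holomorphic near the closed disk and vanishes to order at least $k+1$ at $q$. Jensen's formula gives (2.4). □

**Theorem 2.1** *Assume that $T$ is range-Hermitian, that $r_0\in\operatorname{range}(T)$, and that (2.1) holds. Let $\varphi$ be a $q$-map with $\varphi(0)=0$, and let $\mathcal N$ satisfy*

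$$
\operatorname{av}\big[\|(M\circ\varphi)g\|^2\big]\le\mathcal N\|g\|^2\quad\text{for all vectors } g. \tag{2.5}
$$

*Then*

$$
\|r_k\|\le\frac{\sqrt{\mathrm e\,\mathcal N}}{1-\vartheta}\;\mathrm e^{\mathcal N\vartheta^2/2}\;q^{k+1}\|r_0\|.
$$

*Proof* Assume $r_k\neq0$. Take $F$ from Lemma 2.1 and $r=r_0$ in Lemma 2.3. We have $M(0)r_0=r_0$ and $\|M(0)F\|_F\le\vartheta$. So (2.3) and Lemma 2.2 give

$$
|\Psi(0)|\ge(1-\vartheta)\mathrm e^{\vartheta}\|r_k\|.
$$

On the unit circle, with $M$ evaluated at $\varphi$, formula (2.2) and Lemma 2.2 give

$$
\log|\Psi\circ\varphi|\le\tfrac12+\tfrac12\|MF\|_F^2+\log\|M(I+F)r_0\| .
$$

Applying (2.5) to the columns of $F$ yields $\operatorname{av}[\|MF\|_F^2]\le\mathcal N\vartheta^2$. By concavity of the logarithm, the last term has mean at most $\log(\sqrt{\mathcal N}(1+\vartheta)\|r_0\|)$. Insert these estimates in (2.4) and use $1+\vartheta\le\mathrm e^\vartheta$. □

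To use Theorem 2.1 for ill-conditioned problems, we need a map $\varphi$ for which $\mathcal N$ does not grow with the condition number. We first construct one when $T$ is Hermitian. This case includes the shift-splitting preconditioner $P=\alpha I+C$ for a Hermitian semidefinite $C$.

**Theorem 2.2** *Assume that $T$ is Hermitian with nonzero eigenvalues in $[a,\kappa a]$, where $a>0$ and $\kappa\ge9$. Let $r_0\in\operatorname{range}(T)$ and let (2.1) hold. Then, for every $0<\delta<1$,*

$$
\|r_k\|\le\frac{4}{\delta(1-\vartheta)}\exp\Big(\frac{2\vartheta^2}{\delta^2}-(1-\delta)^2\frac{2k}{\sqrt\kappa}\Big)\|r_0\|. \tag{2.6}
$$

*Proof* Put $a_1=(1-\delta)a$, $a_2=(1+\delta)\kappa a$, $L=a_2-a_1$, and

$$
\psi(\xi)=\frac{a_1+a_2}2-\frac L4\Big(\xi+\frac1\xi\Big),\qquad
q_0=\frac{\sqrt{a_2}-\sqrt{a_1}}{\sqrt{a_2}+\sqrt{a_1}}\ge\frac12 .
$$

The function $\psi$ maps the open unit disk onto the complement of $[a_1,a_2]$ in the sphere, with $\psi(0)=\infty$ and $\psi(q_0)=0$. Let

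$$
t=q_0^{\delta},\qquad q=q_0^{1-\delta},\qquad \xi(w)=t\,\frac{q-w}{1-qw}.
$$

Then $\varphi=\psi\circ\xi$ is a $q$-map with $\varphi(0)=0$, and $|\xi|=t$ on the unit circle.

Write a nonzero eigenvalue of $T$ as $\mu=\psi(\mathrm e^{\mathrm i\phi})$ with $0<\phi<\pi$. Then

$$
\mu-\psi(\xi)=\frac{L}{4\xi}(1-\mathrm e^{\mathrm i\phi}\xi)(1-\mathrm e^{-\mathrm i\phi}\xi),\qquad
(\mu-a_1)(a_2-\mu)=\frac{L^2}4\sin^2\phi. \tag{2.7}
$$

Partial fractions give

$$
\Big|\frac{\mu}{\mu-\psi(\xi)}\Big|^2=\frac{\mu^2}{(\mu-a_1)(a_2-\mu)}\,
\Big|\frac1{1-\mathrm e^{\mathrm i\phi}\xi}-\frac1{1-\mathrm e^{-\mathrm i\phi}\xi}\Big|^2 .
$$

For $|\xi|=t$ we have

$$
\frac{1-t^2}{|1-\mathrm e^{\pm\mathrm i\phi}\xi|^2}=\operatorname{Re}\frac{1+\mathrm e^{\pm\mathrm i\phi}\xi}{1-\mathrm e^{\pm\mathrm i\phi}\xi}.
$$

The right-hand side is harmonic in $w$, so its mean is its value at $\xi(0)=q_0$. By the first identity in (2.7), this value is

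$$
\frac{1-q_0^2}{|1-\mathrm e^{\mathrm i\phi}q_0|^2}=\frac{(1-q_0^2)L}{4q_0\mu}.
$$

Using $|x-y|^2\le2|x|^2+2|y|^2$, we obtain

$$
\operatorname{av}\Big[\Big|\frac\mu{\mu-\varphi}\Big|^2\Big]
\le\frac1{q_0}\cdot\frac{1-q_0^2}{1-q_0^{2\delta}}\cdot\Big(\frac\mu{\mu-a_1}+\frac\mu{a_2-\mu}\Big)
\le2\cdot\frac1\delta\cdot\frac2\delta .
$$

The middle factor was bounded by means of $1-x^\delta\ge\delta(1-x)$. Since $T$ is unitarily diagonalizable, (2.5) holds with $\mathcal N=4/\delta^2$. Finally,

$$
\log\frac1{q_0}\ge2\sqrt{\frac{a_1}{a_2}}\ge\frac{2(1-\delta)}{\sqrt\kappa},
$$

and Theorem 2.1 gives (2.6). □

For $k>\sqrt\kappa$, take $\delta=(k/\sqrt\kappa)^{-1/3}$. For fixed $\vartheta$, the factor in (2.6) becomes $\exp(-(2-o(1))k/\sqrt\kappa)$ as $k/\sqrt\kappa\to\infty$, uniformly in $\kappa$. This is the classical Chebyshev exponent for the exact preconditioner.

We now return to (1.1). Put

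$$
\mathcal K=\Omega^{-1/2}\mathcal A\Omega^{-1/2}=\begin{bmatrix}\hat A&\hat B^T\\-\hat B&0\end{bmatrix},\qquad
\hat A=\frac A\alpha,\quad \hat B=\frac B{\sqrt{\alpha\beta}} .
$$

FGMRES for (1.1) and (1.2) in the $\Omega^{-1}$ inner product is Euclidean FGMRES with $C=\mathcal K$ and $P=I+\mathcal K$. We use these scaled variables from now on. Thus (1.4) reads $\|f_j\|\le\varepsilon_j$, and

$$
T=\mathcal K(I+\mathcal K)^{-1}. \tag{2.8}
$$

Since $\mathcal K$ is accretive, $T$ is range-Hermitian, and

$$
\|\mathcal K(\mathcal K+\zeta I)^{-1}\|\le1\qquad\text{for all }\zeta>0. \tag{2.9}
$$

In particular, $\|T\|\le1$.

The matrix $T$ need not be diagonalizable, so we replace the spectral theorem by a factorization of the resolvent. With $\gamma$ from (1.5), define for $\operatorname{Re}s>0$

$$
\tau=\sqrt{s^2+\gamma^2/4},\qquad \zeta=\tau-\frac\gamma2,\qquad\text{so that}\quad \zeta(\zeta+\gamma)=s^2. \tag{2.10}
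$$

The principal square root is used. The functions $\tau$ and $\zeta$ are holomorphic in $s$, and $\zeta\ne0$. The numbers $\tau$ and $s$ have positive real parts, and their imaginary parts have the same sign because $\operatorname{Im}\tau^2=\operatorname{Im}s^2$.

**Lemma 2.4** *For $\operatorname{Re}s>0$ the matrix $\mathcal K+\zeta I$ is nonsingular. Put $W=\mathcal K(\mathcal K+\zeta I)^{-1}$. If $0<\varrho<\nu_0$ and $s=1/(\nu_0-\varrho w)$, then the mean over $|w|=1$ satisfies*

$$
\operatorname{av}\big[\|Wg\|^2\big]\le(1+\sqrt2)^2\|g\|^2\quad\text{for all vectors }g.
$$

*Proof* Put $\nu=1/s$ and $\omega=\zeta/s=s/(\tau+\gamma/2)$. The remarks after (2.10) give

$$
\operatorname{Re}\omega>0,\qquad |\omega|^2=\frac{|\tau-\gamma/2|}{|\tau+\gamma/2|}\le1 .
$$

Define

$$
D=\begin{bmatrix}\omega I_n&0\\0&I_m\end{bmatrix},\qquad
\mathcal K_\omega=\begin{bmatrix}\omega(\hat A-\gamma I_n)&\hat B^T\\-\hat B&0\end{bmatrix}.
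$$

The matrix $\hat A-\gamma I_n$ is symmetric positive semidefinite, so $\mathcal K_\omega$ is accretive. Hence $R=(I+\nu\mathcal K_\omega)^{-1}$ exists and is holomorphic for $\operatorname{Re}\nu>0$, and $\|R\|\le1$ for real $\nu>0$.

From $\omega^2(\zeta+\gamma)=\zeta$ and $\omega=\zeta\nu$ we get $D(\mathcal K+\zeta I)D=\zeta(I+\nu\mathcal K_\omega)$. This proves nonsingularity, and

$$
W=I-\zeta(\mathcal K+\zeta I)^{-1}=I-DRD. \tag{2.11}
$$

Let $v=Rg$, so that $g=v+\nu\mathcal K_\omega v$. Then

$$
\operatorname{Re}(\nu\,g^*Rg)=\operatorname{Re}\nu\,\|v\|^2+|\nu|^2\operatorname{Re}(v^*\mathcal K_\omega v)\ge\operatorname{Re}\nu\,\|Rg\|^2. \tag{2.12}
$$

Put $\nu_1=(\nu_0^2-\varrho^2)^{1/2}$ and $w_1=(\nu_0-\nu_1)/\varrho\in(0,1)$, so that $\nu=\nu_1$ at $w=w_1$. Since $1/w_1=(\nu_0+\nu_1)/\varrho$, the Poisson kernel of the point $w_1$ is

$$
\frac{1-w_1^2}{|w-w_1|^2}=\frac{\nu_1}{\nu_0-\varrho\operatorname{Re}w}=\frac{\nu_1}{\operatorname{Re}\nu},\qquad |w|=1 .
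$$

The left-hand side of (2.12) is harmonic in $w$. Poisson's formula therefore gives

$$
\operatorname{av}\big[\|Rg\|^2\big]\le\operatorname{av}\Big[\frac{\operatorname{Re}(\nu\,g^*Rg)}{\operatorname{Re}\nu}\Big]
=\operatorname{Re}(g^*Rg)\big|_{\nu=\nu_1}\le\|g\|^2 .
$$

Finally, split $g=g_1+g_2$ into its two block components. By (2.11) and $|\omega|\le1$,

$$
\|Wg\|\le\|g\|+\|Rg_1\|+\|Rg_2\| .
$$

Minkowski's inequality and $\|g_1\|+\|g_2\|\le\sqrt2\|g\|$ finish the proof. □

In the next theorem we do not use any gap between $\Sigma$ and the origin. We therefore apply Lemma 2.3 at a point slightly to the left of the origin. Put

$$
\Lambda=12\vartheta^2+\log\frac{12}{1-\vartheta}.
$$

**Theorem 2.3** *Assume that $A$ is symmetric positive definite and $\alpha,\beta>0$. Let $T$ be given by (2.8), and let $\|F\|_F\le\vartheta<1$. Then, for every vector $x$ and every $k\ge1$,*

$$
\rho_k(F,Tx)\le\frac{\|x\|}{1-\vartheta}\,\min\Big\{\frac{6\Lambda}{k},\ \frac{16\Lambda^2}{\gamma k^2}\Big\}. \tag{2.13}
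$$

*Proof* Let $r=Tx$ and assume that $\rho=\rho_k(F,r)>0$. Since $\rho\le\|r\|\le\|x\|$, the number

$$
\zeta_0=\frac{(1-\vartheta)\rho}{2\|x\|}
$$

lies in $(0,\frac12]$. Put

$$
s_0=\sqrt{\zeta_0(\zeta_0+\gamma)},\qquad s_1=\sqrt{1+\gamma}>s_0,\qquad
\nu_0=\frac1{s_0},\qquad \varrho=\nu_0-\frac1{2s_1}.
$$

Let $s=1/(\nu_0-\varrho w)$, let $\zeta$ be given by (2.10), and put $\varphi(w)=\zeta/(\zeta-1)$. Then

$$
T-\varphi I=(1-\zeta)^{-1}(\mathcal K+\zeta I)(I+\mathcal K)^{-1}.
$$

By Lemma 2.4, $\varphi$ takes no value in $\Sigma$ on the closed unit disk. Moreover,

$$
M(\varphi)=(1-\zeta)W,\qquad (M(\varphi)-I)r=\varphi M(\varphi)x=-\zeta Wx. \tag{2.14}
$$

We have $\zeta=\zeta_0$ at $w=0$, and $\zeta=1$ when $s=s_1$. So $\varphi$ is a $q$-map with

$$
q=\frac{\nu_0-1/s_1}{\varrho},\qquad \log\frac1q\ge1-q=\frac1{2s_1\varrho}\ge\frac{s_0}{2\sqrt2}. \tag{2.15}
$$

We next show that

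$$
|1-\zeta|\le2,\qquad |\zeta|\ge\zeta_0/4\qquad\text{for }|w|\le1. \tag{2.16}
$$

The inequality $\operatorname{Re}(1/s)\ge1/(2s_1)$ is equivalent to $|s-s_1|\le s_1$. Also $|\tau-s|\le\gamma/2$, because $|\tau-s|\le|\tau+s|$ and $\tau^2-s^2=\gamma^2/4$. Since $1+\gamma/2\ge s_1$, it follows that

$$
|1-\zeta|=|1+\gamma/2-\tau|\le(1+\gamma/2-s_1)+s_1+\gamma/2\le2 .
$$

Furthermore $|s|\ge s_0/2$, so $|\zeta|(|\zeta|+\gamma)\ge\zeta_0(\zeta_0+\gamma)/4$. This forces $|\zeta|\ge\zeta_0/4$.

We now estimate both sides of (2.4). At $w=0$, (2.9) gives $\|W\|\le1$, and hence $\|MF\|_F\le\vartheta$. There $\Gamma(MF)=\Delta(MF)(I+MF)^{-1}$. So (2.3), (2.14) and Lemma 2.2 give

$$
|\Psi(\varphi(0))|\ge(1-\vartheta)\Big(\rho-\frac{\zeta_0\|x\|}{1-\vartheta}\Big)=\frac{(1-\vartheta)\rho}2. \tag{2.17}
$$

On the unit circle, the same formulas and (2.16) give

$$
|\Psi\circ\varphi|\le\mathrm e^{\|MF\|_F^2/2}\big(\rho+\sqrt{\mathrm e}\,|\zeta|\,\|Wx\|\big)
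\le\mathrm e^{\|MF\|_F^2/2}\,|\zeta|\,\Big(\frac{4\rho}{\zeta_0}+\sqrt{\mathrm e}\,\|Wx\|\Big).
$$

By (2.14), (2.16) and Lemma 2.4,

$$
\operatorname{av}\big[\|MF\|_F^2\big]\le4(1+\sqrt2)^2\vartheta^2\le24\vartheta^2 .
$$

Since $\zeta$ is holomorphic and has no zeros, $\operatorname{av}[\log|\zeta|]=\log\zeta_0$. For the last factor we use concavity of the logarithm, Lemma 2.4 and $\sqrt{\mathrm e}(1+\sqrt2)<4$. Altogether,

$$
\exp\operatorname{av}\big[\log|\Psi\circ\varphi|\big]\le\mathrm e^{12\vartheta^2}(4\rho+4\zeta_0\|x\|)\le6\,\mathrm e^{12\vartheta^2}\rho. \tag{2.18}
$$

Inserting (2.17) and (2.18) in (2.4) gives $(k+1)\log(1/q)\le\Lambda$. By (2.15),

$$
\zeta_0(\zeta_0+\gamma)=s_0^2\le\frac{8\Lambda^2}{k^2}.
$$

Thus $\zeta_0\le3\Lambda/k$ and $\zeta_0\le8\Lambda^2/(\gamma k^2)$. By the definition of $\zeta_0$, this is (2.13). □

We can now state the main result.

**Theorem 2.4** *Assume that $A$ is symmetric positive definite, $B\ne0$ has any rank, (1.1) is consistent, and $\alpha,\beta>0$. Apply FGMRES with the preconditioner (1.2) in the $\Omega^{-1}$ inner product, and let the inner residuals satisfy (2.1). Then the method does not break down in the first $k$ steps, and*

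$$
\|r_k\|\le\frac{16\Lambda^2}{1-\vartheta}\cdot\frac{\delta_0+\|r_0\|}{\gamma k^2}. \tag{2.19}
$$

*Moreover, for every integer $d$ with*

$$
d\ge\Lambda\sqrt{\frac{32\,\|T^\dagger\|}{(1-\vartheta)\gamma}}
$$

*we have*

$$
\|r_k\|\le2^{-\lfloor k/d\rfloor}\|r_0\|. \tag{2.20}
$$

*Here $\|T^\dagger\|\le3/(2\lambda_*)$. In particular, (1.6) holds when $\vartheta=\frac12$.*

*Proof* Take $F$ from Lemma 2.1. Let $u_*$ be the solution of the scaled system nearest to $u_0$, and put $x=(I+\mathcal K)(u_*-u_0)$. Then $Tx=r_0$ and $\|x\|\le\delta_0+\|r_0\|$, so Theorem 2.3 gives (2.19).

If the process ends at a step $\ell\le k$, then (2.1) and hence (2.19) hold for all larger indices as well. Letting the index tend to infinity gives $r_\ell=0$.

For $r\in\operatorname{range}(T)$, Theorem 2.3 with $x=T^\dagger r$ gives $\rho_d(F,r)\le\|r\|/2$. The minimal residual again lies in $\operatorname{range}(T)$. Repeating this step and multiplying the resulting polynomials proves (2.20).

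It remains to bound $\|T^\dagger\|\le1+\|\mathcal K^\dagger\|$. Changing the sign of the second block row of $\mathcal K$ gives a symmetric saddle-point matrix with the same singular values. After removing $\operatorname{null}(\hat B^T)$, its constraint block has full row rank. Put $\hat\eta_i=\eta_i/\alpha$ and $\hat\sigma=\sigma/\sqrt{\alpha\beta}$. By the bounds of Rusten and Winther [25], the positive eigenvalues of this matrix are at least $\hat\eta_n$, and its negative eigenvalues are at most $\frac12\big(\hat\eta_1-(\hat\eta_1^2+4\hat\sigma^2)^{1/2}\big)$. Hence

$$
\|T^\dagger\|\le\max\Big\{1+\frac1{\hat\eta_n},\ 1+\frac1{\hat\sigma}+\frac{\hat\eta_1}{\hat\sigma^2}\Big\}
\le\frac32\max\Big\{1+\frac1{\hat\eta_n},\ 1+\frac{1+\hat\eta_1}{\hat\sigma^2}\Big\}=\frac3{2\lambda_*}.
$$

For $\vartheta=\frac12$ we have $\Lambda<6.18$. Thus $32\Lambda^2<1250$ and $\sqrt{96}\,\Lambda<61$, which gives (1.6). □

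**Remark 2.1** We add three comments on the scope of these results.

(1) Suppose that the system with $\alpha I_n+A+\beta^{-1}B^TB$ is solved iteratively and the second block of $z_j$ is found by back substitution. Then the first block of the inner residual is the residual of that iteration, and the second block is zero. So (1.4) can be checked at no extra cost.

(2) If we put $\gamma=0$ in (2.10), then $\omega=1$, and the proofs use only that $\mathcal K$ is accretive. The first bound in (2.13) therefore holds whenever the coefficient matrix is accretive, for example when $A$ is nonsymmetric or only semidefinite. In that case (2.20) holds for $d\ge12\Lambda\|T^\dagger\|/(1-\vartheta)$.

(3) Suppose that $\alpha\neq\beta$ and that FGMRES and (2.1) use the unscaled Euclidean norm. Put $\chi=\max\{\alpha/\beta,\beta/\alpha\}^{1/2}$. The scaling replaces $F$ by $\Omega^{-1/2}F\Omega^{1/2}$, whose Frobenius norm is at most $\chi\vartheta$. If $\chi\vartheta<1$, then (2.20) holds with $\chi\vartheta$ in place of $\vartheta$ and an additional factor $\chi$.

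## 3 Examples and sharpness

In this section we test the bounds on two examples that can be solved exactly. Both are built from a symmetric matrix by the following embedding.

**Lemma 3.1** *Let $\alpha,\beta>0$. Let $T_0\in\mathbb R^{N\times N}$ be symmetric with eigenvalues $\mu_i\in(0,\frac12]\cup\{\frac23\}$, not all equal to $\frac23$. Then there are a saddle-point matrix (1.1) with $\gamma=1$ and $\lambda_*\ge\frac14\min_i\mu_i$, and a real matrix $U$ with orthonormal columns, such that $TU=UT_0$.*

*Proof* Put $\xi_i=\mu_i/(1-\mu_i)$ and $c_i=\sqrt{\xi_i(2-\xi_i)}$, and take

$$
A=2\alpha I_N,\qquad B=\sqrt{\alpha\beta}\,\operatorname{diag}(c_1,\dots,c_N).
$$

Then $\gamma=1$, and $\mathcal K$ is the orthogonal direct sum of the blocks $\begin{bmatrix}2&c_i\\-c_i&0\end{bmatrix}$. The $i$th block has the eigenvalue $\xi_i$. Choosing one corresponding real unit eigenvector in each block gives orthonormal eigenvectors of $T$ with eigenvalues $\mu_i$. Let $U$ map an orthonormal eigenbasis of $T_0$ to these vectors.

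If $\mu_i=\frac23$, then $c_i=0$. Otherwise $\mu_i\le\xi_i\le c_i^2\le1$. By (1.3),

$$
\lambda_*=\min_{c_i\ne0}\frac{c_i^2}{3+c_i^2}\ge\frac14\min_i\mu_i .\qquad\square
$$

**Example 3.1** In this example the inner solver is exact except that it ignores one eigenvector. Let $N\ge2$, and let $y\in\mathbb R^N$ be a unit vector with positive entries. With $e_j$ denoting the coordinate vectors, put

$$
g_j=\frac{y_{j+1}e_j-y_je_{j+1}}{(y_j^2+y_{j+1}^2)^{1/2}},\qquad
H=\frac14\sum_{j=1}^{N-1}g_jg_j^T,\qquad T_0=H+\frac23\,yy^T .
$$

The matrix $H$ is positive semidefinite and tridiagonal, its subdiagonal entries are nonzero, and its null space is spanned by $y$. The $g_j$ with even $j$ are orthonormal, and so are those with odd $j$. Hence $\|H\|\le\frac12$, and Lemma 3.1 applies to $T_0$. The resulting saddle-point matrix is singular.

Take $u_0=0$ and $r_0=Ue_1$, which lies in $\operatorname{range}(T)=\operatorname{range}(\mathcal K)$. Let the inner residuals be

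$$
f_j=-(Uy)(Uy)^Tv_j .
$$

They lie in the first block, as in Remark 2.1(1). Since $T_0(I-yy^T)=H$, FGMRES reproduces GMRES for the matrix $H$ and the initial residual $e_1$. So $v_j=\pm Ue_j$ and $\|f_j\|=y_j$, and the process ends at step $N$. Because $y^TH=0$,

$$
\|r_k\|\ge y_1\|r_0\|\qquad\text{for all }k. \tag{3.1}
$$

**Theorem 3.1** *Fix $\alpha,\beta>0$, and let FGMRES be run as in Theorem 2.4.*

(a) *Let $\varepsilon_1,\varepsilon_2,\dots$ be positive. FGMRES ends with an exact solution, for every consistent problem (1.1) and every inner solver satisfying (1.4), if and only if $\sum_{j=1}^\infty\varepsilon_j^2\le1$.*

(b) *Let $0<\varepsilon<1$, and let $N\ge2/\varepsilon^2$ be an integer. There are a consistent singular problem with $\gamma=1$ and $\lambda_*\ge\varepsilon^4/512$, and an inner solver with constant tolerance $\varepsilon$, for which FGMRES runs for $N$ steps and then breaks down. Throughout, $\|r_k\|\ge\varepsilon\|r_0\|/\sqrt2$.*

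*Proof* (a) If the sum is at most $1$, then every partial sum is less than $1$. The process ends after at most $n+m$ steps, and Theorem 2.4 excludes breakdown.

If the sum exceeds $1$, choose $N\ge2$ with $\sum_{j\le N}\varepsilon_j^2\ge1$. In Example 3.1 take $y$ proportional to $(\varepsilon_1,\dots,\varepsilon_N)^T$. Then $y_j\le\varepsilon_j$, and (3.1) shows that FGMRES breaks down.

(b) Put $t=(1-\varepsilon^2/2)^{1/2}$ and take $y_j=y_1t^{j-1}$. Since $t^{2N}\le\mathrm e^{-1}$,

$$
y_1^2=\frac{\varepsilon^2/2}{1-t^{2N}}\in\Big[\frac{\varepsilon^2}2,\ \varepsilon^2\Big].
$$

So the tolerance is met, and (3.1) gives the residual bound.

The nonzero eigenvalues of $4H$ are those of the Gram matrix of the $g_j$. This matrix is tridiagonal, with unit diagonal and off-diagonal entries $-t/(1+t^2)$. By Gershgorin's theorem and $1-t\ge\varepsilon^2/4$, its eigenvalues are at least

$$
\frac{(1-t)^2}{1+t^2}\ge\frac{\varepsilon^4}{32}.
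$$

Lemma 3.1 now gives $\lambda_*\ge\varepsilon^4/512$. □

**Example 3.2** The second example shows that Theorem 2.4 depends on the inner solver being applied to the Arnoldi vectors. Flexible methods of GCR type, such as GMRESR [26] without its LSQR safeguard, apply it to the current residual.

Let $\kappa>1$, $T_0=\frac12\operatorname{diag}(1,\kappa^{-1})$ and $r=(1,\sqrt\kappa)^T$. Let $-f$ be the orthogonal projection of $r$ onto the span of $T_0r$. Then

$$
\|f\|=\frac{2\sqrt\kappa}{1+\kappa}\|r\|,\qquad r^TT_0(r+f)=0 .
$$

Embed $T_0$ by Lemma 3.1, so that $\lambda_*\ge1/(8\kappa)$. Take $r_0=Ur$ and the inner residual $Uf$. The step leaves the residual unchanged, and the inner solver may return the same vector again. Such a method can therefore make no progress at the constant tolerance $2\kappa^{-1/2}$.

Table 1 collects the consequences for the class of consistent problems with $\alpha\le\eta_n$ and $\lambda_*\ge\lambda$, where $0<\lambda<1/625$. Here $d=\lceil61\lambda^{-1/2}\rceil$ and $p$ is a positive integer. The first three rows follow from (1.6) and $d\le62\lambda^{-1/2}$. The last two follow from Theorem 3.1(b) and from Example 3.2 with $\kappa=1/(8\lambda)$.

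**Table 1 Inner tolerances and worst-case behavior for $\alpha\le\eta_n$ and $\lambda_*\ge\lambda$**

| Outer method | Inner tolerance $\varepsilon_j$ | Behavior |
|---|---|---|
| FGMRES | $1/(3j)$ | reduction by $2^{-p}$ within $pd$ steps, for every $p$ |
| FGMRES | $\lambda^{1/4}/(16\sqrt p)$ | reduction by $2^{-p}$ within $pd$ steps |
| FGMRES restarted every $d$ steps | $\lambda^{1/4}/16$ | residual at least halved in each cycle |
| FGMRES | $5\lambda^{1/4}$ | relative residual can stay above $3\lambda^{1/4}$ for arbitrarily many steps |
| Flexible GCR | $6\lambda^{1/2}$ | can make no progress |

## 4 Conclusion

We have determined how accurately the shift-splitting preconditioner must be applied in FGMRES. The results hold for consistent saddle-point problems with a symmetric positive definite leading block, in exact arithmetic and in the norm weighted by the shifts. If the sum of the squared inner tolerances stays below one by a fixed margin, the method has an $O(k^{-2})$ residual bound with a constant independent of $B$. It also attains the square-root rate suggested by the eigenvalue bounds in [5]. If the sum for positive tolerances exceeds one, the method can break down. The rule $\varepsilon_j=1/(3j)$ is therefore safe, and it needs neither spectral information nor the target accuracy.

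The threshold one is exact, but the other numerical constants have not been optimized. For unrestarted FGMRES with a constant tolerance, we have not decided whether the factor $\sqrt p$ in Table 1 is necessary.
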